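# How many sudden shifts can dynamic transfer learning survive?

Claude

*Autonomous unpublished manuscript*

Dynamic transfer learning carries labels from a source task to a target task through a stream of unlabeled tasks. Recent methods allow the stream to shift suddenly, but it is not known how many sudden shifts a learner can tolerate. We answer this question for maximum mean discrepancy with a bounded kernel, in any dimension. The stream is a rearrangement of $N$ tasks that drift by at most $\Delta$ per step. Labels can be transferred within a small radius $\gamma$, in the sense of a gap condition. The source task and the target's input distribution are known. We assume $\Delta\le\gamma^{100}$ and $100/\Delta\le N\le\Delta^{-3/2}$.

With one example per time stamp, the largest tolerable number of shifts is $\Theta(\gamma^3\log(1/\gamma)/\Delta)$. With two, it is $\Theta(\gamma^3\min\{1/\gamma,\log(1/\Delta)\}/\Delta)$. Thus, when $\Delta\le e^{-1/\gamma}$, a second example gains a factor of nearly $1/\gamma$. Up to constants, that example is worth as much as being told where the shifts occur. We also determine the dependence on larger sample sizes, up to fully shuffled streams. The results are information-theoretic.

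**KEYWORDS**

transfer learning, distribution shift, change points, minimax lower bound, polynomial approximation

## 1. Introduction

Most guarantees for transfer to an evolving task require consecutive tasks to be close (Kumar et al., 2020; Wang et al., 2022). Wu and He (2022) observed that a single sudden shift can spoil such guarantees. Their framework L2S considers all meta-pairs of time stamps and favors those with small empirical discrepancy. They test it by shuffling part of a gradually rotating stream. The idea is that a gradual path may still be present in the data after its order has been broken.

This raises a quantitative question: *how often can the order be broken before the path is lost to every learner?*

There is a natural guess. Suppose that tasks drift by $\Delta$ per step, each time stamp supplies $m$ examples, and transfer is safe within distance $\gamma$. A stretch of the path of length $\gamma$ supplies about $m\gamma/\Delta$ examples. Locating a segment of the stream to accuracy $\gamma$ takes about $\gamma^{-2}$ examples. So one expects to tolerate about $m\gamma^3/\Delta$ shifts.

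We show that this guess is nearly right for $m=1$, but can be too small by a factor $1/\gamma$ for $m=2$. An optimal learner recovers the set of visited tasks without locating any segment or detecting any shift. In the model and parameter range of Section 3, our contributions are as follows.

- We determine the largest tolerable number of sudden shifts up to universal constants. For large $m$, where this number grows exponentially, we determine the exponent up to constants.
- We show that knowing the positions of the shifts changes these rates only when $m=1$.
- We construct an unbiased estimator of a polynomial of the discrepancy whose *expectation stays bounded however the task changes between time stamps*. With two examples per time stamp, its window length need only be linear in the degree.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results. Section 5 presents the learner, Section 6 gives the hard instances, and Section 7 concludes. The remaining proofs are in the Supplementary material.

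## 2. Related work

### 2.1. Dynamic transfer learning

Kumar et al. (2020) and Wang et al. (2022) analyze self-training along an ordered path. Chen and Chao (2021) give a method for ordering unindexed intermediate data, and Wu and He (2022) weight pairs of time stamps. Reeve (2024) allows a few jumps in the different setting of label shift. To our knowledge, no earlier work determines how many jumps unsupervised transfer can tolerate.

### 2.2. Change points and grouped samples

Change-point methods require a segment's length times the squared jump to exceed a threshold (Wang et al., 2020). Our learner also works below that threshold.

When observations come in *known* groups, the distribution of the group parameters can be learned through moments (Tian et al., 2017; Vandermeulen and Scott, 2019). The closest result is that of Vinayak et al. (2019). For $N$ coins with $m$ tosses each, they obtain Wasserstein rates $1/m$ and $1/\sqrt{m\log N}$ by bounding Bernstein coefficients. In our problem the segments are hidden, so an estimator must also be controlled on windows that straddle them.

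We borrow polar forms (Ramshaw, 1989) and the duality between moment matching and polynomial approximation (see Wu and Yang, 2016). Lemma A.1 uses cancellation in symmetric polynomials of centered variables, as do Han and Niles-Weed (2024). Our aim of making a polynomial stable is similar in spirit to Sherstov (2013). The lower bound for $m=1$ hides a small residual by rewriting a few blocks, an idea familiar from untrusted batches (Qiao and Valiant, 2018).

## 3. Preliminaries

### 3.1. Notation

A task $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$. The classification error of $h\in\mathcal H$ on $\mathcal D$ is $\epsilon_{\mathcal D}(h)$. Let $\phi$ map $\mathcal X$ into the unit ball $\mathbb B$ of a separable Hilbert space, and put $\mu_{\mathcal D}=\mathbb E_{\mathcal D}\,\phi(\mathbf x)$. Define

$$d(\mathcal D,\mathcal D')=\|\mu_{\mathcal D}-\mu_{\mathcal D'}\|,\qquad \rho(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|\epsilon_{\mathcal D}(h)-\epsilon_{\mathcal D'}(h)|.$$

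The first quantity is the maximum mean discrepancy (MMD; Gretton et al., 2012), which Wu and He (2022) use to measure their streams. The second is the label-dependent discrepancy of Mohri and Muñoz Medina (2012). The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 3.2. Problem definition

Unlabeled tasks are useful only under some prior knowledge linking inputs to labels. We use the following form.

**Definition 3.1.** *(Transfer Radius) A family $\mathfrak M$ of tasks has transfer radius $\gamma$ at accuracy $\eta\in(0,1/10]$ if, for all $\mathcal D,\mathcal D'\in\mathfrak M$ with $d(\mathcal D,\mathcal D')\le\gamma$, either $\rho(\mathcal D,\mathcal D')\le\eta$ or $\rho(\mathcal D,\mathcal D')>3\eta$.*

For example, this holds when nearby input distributions determine the labels to accuracy $\eta$ up to renaming the classes, and distinct renamings are more than $4\eta$ apart.

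**Definition 3.2.** *(Stream with Sudden Shifts) Tasks $\mathcal D_0,\dots,\mathcal D_N\in\mathfrak M$ form a $(\Delta,k)$-stream if the following hold.*

- *(S1) The tasks can be reordered, keeping $\mathcal D_0$ first, so that consecutive tasks satisfy $d\le\Delta$.*
- *(S2) At most $k$ indices $1\le j<N$ are sudden shifts, meaning that $d(\mathcal D_j,\mathcal D_{j+1})>\Delta$.*
- *(S3) Any two tasks of the stream with $d\le\gamma$ satisfy $\rho\le\eta$.*

Condition (S3) is the premise of scheduling by unlabeled discrepancy: close meta-pairs are safe to use.

The learner knows $\mathfrak M$ and the model parameters. It is given the source $\mathcal D_0$ and the input distribution of a target $\mathcal D_*\in\{\mathcal D_1,\dots,\mathcal D_N\}$. At each time stamp $j\ge1$ it receives $m$ unlabeled examples from $\mathcal D_j$, and all examples are independent. It *succeeds* if it returns $h$ with $\epsilon_{\mathcal D_*}(h)\le\inf_{\mathcal H}\epsilon_{\mathcal D_*}+3\eta$. As is customary, we ignore measurability of the learner's selections.

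**Definition 3.3.** *(Shift Tolerance) $K_m$ is the largest $k\le N$ with the following property. For every choice of $\mathcal X,\mathcal Y,\mathcal H,\phi,\eta$ and every family $\mathfrak M$ with transfer radius $\gamma$, some learner succeeds with probability at least $3/4$ on every $(\Delta,k)$-stream and target.*

Throughout, $\gamma_0$ is a sufficiently small universal constant, and

$$\gamma\le\gamma_0,\qquad \Delta\le\gamma^{100},\qquad 100/\Delta\le N\le\Delta^{-3/2}. \tag{1}$$

We write $\mu_j=\mu_{\mathcal D_j}$ and

$$\tau=\log\frac1\Delta,\qquad b_*=\max\Big\{\frac1\gamma,\frac1{\gamma^2\tau}\Big\},\qquad \kappa_m=\gamma\min\{m,\sqrt{m\tau}\}.$$

Note that $\kappa_m\ge1$ exactly when $m\ge b_*$.

## 4. Theoretical analysis

### 4.1. Shift tolerance

**Theorem 4.1.** *(Number of Tolerable Shifts) Assume (1).*

*(a) For $m=1$,*
$$K_1\asymp\frac{\gamma^3}{\Delta}\log\frac1\gamma.$$

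*(b) For $2\le m\le b_*$,*
$$K_m\asymp\frac{m\gamma}{b_*\Delta}=\frac{m\gamma^3}{\Delta}\min\Big\{\frac1\gamma,\log\frac1\Delta\Big\}.$$

*(c) For $m\ge b_*$,*
$$\min\Big\{N,\ \frac{c\gamma}\Delta e^{c\kappa_m}\Big\}\le K_m\le\frac{C\gamma}\Delta e^{C\kappa_m}.$$

Neither the dimension nor the complexity of $\mathcal H$ appears. If $\Delta\le e^{-1/\gamma}$, then $K_2\asymp\gamma^2/\Delta$, which exceeds $K_1$ by a factor of order $1/(\gamma\log(1/\gamma))$. If $\Delta$ is only polynomially small in $\gamma$, then $K_1\asymp K_2$.

The next result identifies what the second example provides. Define $K_m'$ like $K_m$, except that the learner is also given a set of at most $k$ indices containing all sudden shifts.

**Theorem 4.2.** *(Known Shift Positions) Assume (1). Then $K'_m\asymp m\gamma/(b_*\Delta)$ for all $1\le m\le b_*$, and the bounds in Theorem 4.1(c) hold for $K_m'$. In particular, $K_1'\asymp K_2\asymp K_2'$.*

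### 4.2. Connection to existing bounds

The case $k=N$ allows an arbitrary shuffle.

**Corollary 4.3.** *Assume (1), and let $\ell=\log(N\Delta/\gamma)$. The smallest $m$ with $K_m=N$ satisfies*
$$m\asymp\max\Big\{\frac\ell\gamma,\ \frac{\ell^2}{\gamma^2\log(1/\Delta)}\Big\}.$$

*Proof.* For $m\le b_*$ we have $K_m\le C\gamma/\Delta<N$. Since $\ell\ge\log(100/\gamma)$ is large, part (c) shows that $\kappa_m\ge c\ell$ is necessary and $\kappa_m\ge C\ell$ is sufficient. Solve for $m$. ∎

These results relate to earlier ones as follows.

- Bounds that add up consecutive discrepancies, such as that of Wang et al. (2022), grow with every shift of constant size. Under our different assumptions, Theorem 4.1 gives a fixed error while the number of shifts grows in proportion to $1/\Delta$.
- The scheduler of Wu and He (2022) uses empirical discrepancies between single time stamps. Resolving distance $\gamma$ in this way takes order $\gamma^{-2}$ examples per time stamp in the worst case. When $\tau\ge\ell/\gamma$, Corollary 4.3 needs only $O(\ell/\gamma)$, even after a complete shuffle.
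- Pooling examples into segments long enough to be located leads to the count $m\gamma^3/\Delta$ from Section 1. Part (b) exceeds it by the factor $\min\{1/\gamma,\tau\}$.
- The quantity $\min\{m,\sqrt{m\tau}\}$ is the resolution that Vinayak et al. (2019) found for known groups. Parts (a) and (b) concern the regime where one time stamp is too small to reach resolution $\gamma$, so hidden segments must be used.

## 5. Methodology

The learner has three components.

**Window statistic.** Let $p(x)=\sum_i\pi_ix^{2i}$ be an even polynomial of degree at most $n$, and write $\|p\|=\max_{[-4,4]}|p|$. For $J\ge100n$, its *polar form* is

$$\tilde p(z_1,\dots,z_J)=\sum_i\pi_i\ \operatorname*{avg}_{j_1,\dots,j_{2i}\text{ distinct}}\ \prod_{l=1}^i\langle z_{j_{2l-1}},z_{j_{2l}}\rangle .$$

This is the unique symmetric multi-affine function with $\tilde p(z,\dots,z)=p(\|z\|)$. It can be exponentially large when the $z_j$ differ, so we multiply it by a damping factor.

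Put $\alpha=16e^2n^2/J^2<1/48$. Take $3J$ pairs $(v_u,v_u')\in\mathbb B^2$ and a center $P\in\mathbb B$. Split the indices uniformly at random into ordered triples $(a_l,b_l,c_l)$, $l\le J$. Averaging over this split, define

$$F_{p,P}=\mathbb E\Big[\tilde p(v_{a_1}-P,\dots,v_{a_J}-P)\prod_{l=1}^J\big(1-6\alpha\langle v_{b_l}-v_{c_l},\,v'_{b_l}-v'_{c_l}\rangle\big)\Big]. \tag{2}$$

**Lemma 5.1.** *(Stable Extension) Let $A=3000$. The function $F_{p,P}$ is affine in each of its $6J$ arguments and has the following properties.*

1. *If all arguments equal $v$, then $F_{p,P}=p(\|v-P\|)$.*
2. $|F_{p,P}|\le2\|p\|\exp\big(A(n/J)^2\sum_u\|v_u-v'_u\|\big)$.
3. *With $g(P)=(\langle v_1,P\rangle,\dots,\langle v_{3J},P\rangle,\|P\|^2)$,*
$$|F_{p,P}-F_{p,P'}|\le12n^2J\|p\|e^{6An^2/J}\|g(P)-g(P')\|.$$

We evaluate $F_{p,P}$ at the features $\phi(\mathbf x)$ of independent examples. Its expectation is then its value at their means. If both members of each pair come from the same time stamp, property 2 bounds this expectation by $2\|p\|$, however many shifts the window contains. This is the role of the second example.

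**Visit counts.** Fix an integer $r$ with $20\le r\le3\tau$. Let $\psi$ be the indicator of $[-3\gamma/32,3\gamma/32]$ convolved with $r+1$ uniform densities on $[-\frac{\gamma}{32(r+1)},\frac{\gamma}{32(r+1)}]$. Then $0\le\psi\le1$, with $\psi(x)=1$ for $|x|\le\gamma/16$ and $\psi(x)=0$ for $|x|\ge\gamma/8$. Also $\|\psi^{(r)}\|_\infty\le(34r/\gamma)^r$. We estimate

$$T(P)=\sum_{j=1}^N\psi(\|\mu_j-P\|).$$

Jackson's theorem (Cheney, 1966, Chapter 4) says that a $C^r$ function $f$ on $[-1,1]$ has a polynomial approximation of degree $n\ge2r$ with error at most $(\pi/n)^r\|f^{(r)}\|_\infty$. Put $n_s=2^s\lceil1200r/\gamma\rceil$ for $s\ge0$. After rescaling and symmetrizing, we obtain even polynomials of degree at most $n_s$ within $e^{-r}2^{-rs}$ of $\psi$ on $[-4,4]$. Taking successive differences gives

$$\psi=\sum_{s\ge0}p_s,\qquad\deg p_s\le n_s,\qquad\|p_0\|\le2,\qquad\|p_s\|\le2e^{-r}2^{-20(s-1)}\quad(s\ge1). \tag{3}$$

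Fix $t$ with $1\le t\le\tau/10$, and let $J_s=\lceil\max\{100n_s,\,6An_s^2/t\}\rceil$. At level $s$, cut the stream into disjoint windows of $w_s$ consecutive time stamps, discarding the remainder. Each window supplies $3J_s$ pairs of examples:

- If $m\ge2$, take $w_s=\lceil3J_s/\lfloor m/2\rfloor\rceil$ and form disjoint pairs within time stamps.
- If $m=1$, take $w_s=6J_s$ and pair adjacent time stamps.

The estimator is the finite sum

$$\hat T(P)=\sum_s w_s\sum_{\text{windows at level }s}F_{p_s,P}. \tag{4}$$

**Lemma 5.2.** *(Uniform Estimation) Under (1) and (S2),*

$$\mathbb E\sup_{P\in\mathbb B}|\hat T(P)-T(P)|\le Ck\sum_s\|p_s\|\big(w_s\mathbf 1_{w_s>1}+e^t\mathbf 1_{m=1}\big)+\frac{\gamma}{320\Delta}.$$

**Meta-pairs of tasks.** The learner forms meta-pairs from reconstructed tasks in $\mathfrak M$.

> **Algorithm 1.** Transfer through visited tasks.
>
> 1. Compute $\hat S=\{P\in\mathbb B:\hat T(P)\ge\gamma/(40\Delta)\}$.
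> 2. Find $\mathcal D_0'=\mathcal D_0,\mathcal D_1',\dots,\mathcal D_q'\in\mathfrak M$, $q\ge1$, with embeddings in $\hat S$. Require that consecutive tasks satisfy $d\le\gamma/2$ and $\rho\le\eta$, and that $\mu_{\mathcal D'_q}=\mu_{\mathcal D_*}$.
> 3. Return a classifier whose error on $\mathcal D_q'$ is within $\eta$ of the infimum.

**Lemma 5.3.** *(Correct Transfer) Algorithm 1 succeeds whenever $\sup_P|\hat T(P)-T(P)|<\gamma/(40\Delta)$.*

The proof also shows that knowing $\mu_{\mathcal D_*}$ to within $\gamma/16$ is enough, if the last requirement of step 2 is relaxed by that amount. Such an estimate takes $O(\gamma^{-2})$ unlabeled target examples.

## 6. Hard instances

### 6.1. Setup

Our instances combine a rotation with one noisy bit. In the task $\mathcal D(\omega,\theta)$, the label $y$ is uniform on $\{\pm1\}$ and the input is $(\xi,z)$. Here

$$\xi=\omega+U+\pi\mathbf 1_{y=-1}\pmod{2\pi},$$

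where $U$ is uniform on $[-\pi/8,\pi/8]$ and $z\in\{\pm1\}$ has mean $\theta$. The variables $y,U,z$ are independent. Let $\mathcal H$ consist of the classifiers $\operatorname{sign}\cos(\xi-\xi_0)$, and let $\phi=(\cos2\xi,\sin2\xi,z)/\sqrt2$.

The input distribution depends only on $(\omega\bmod\pi,\theta)$. With $c_0=2\sqrt2/\pi$,

$$d^2=2c_0^2\sin^2(\omega-\omega')+(\theta-\theta')^2/2.$$

Also $\rho\le(4/\pi)|\omega-\omega'|$, and $\rho=1$ when $\omega-\omega'=\pi$. If $d\le\gamma$, then $\omega-\omega'$ is within $1.24\gamma$ of a multiple of $\pi$. Hence $\rho\le2\gamma$ if the multiple is even, and $\rho\ge1-2\gamma$ if it is odd. So this family has transfer radius $\gamma$ at accuracy $\eta=2\gamma$.

Consider two polygonal paths in the $(\omega,\theta)$ plane:

$$\Gamma_1:\ (-\tfrac\pi2,-\gamma)\to(-\tfrac\pi2,-1)\to(0,-1)\to(0,1)\to(\tfrac\pi2,1)\to(\tfrac\pi2,\gamma),$$
$$\Gamma_2:\ (0,-\gamma)\to(0,-1)\to(-\tfrac\pi2,-1)\to(-\tfrac\pi2,1)\to(-\pi,1)\to(-\pi,\gamma).$$

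The source is $(0,-1)$. The target is $(0,1)$ on $\Gamma_1$ and $(-\pi,1)$ on $\Gamma_2$. These targets have the same inputs and opposite labels, and each admits a classifier with zero error.

Each path satisfies (S3). Indeed, if $|\omega-\omega'|$ is near $\pi$, then one point has $\theta\ge\gamma$ and the other has $\theta\le-\gamma$, so $d>\gamma$.

Modulo $\pi$, the paths share a lower arc with $\theta\le-\gamma$ and an upper arc with $\theta\ge\gamma$. They differ only in the bridge across $|\theta|<\gamma$. It lies at $\omega\equiv0$ on $\Gamma_1$ and at $\omega\equiv\pi/2$ on $\Gamma_2$.

### 6.2. Results

The following lemma hides the bridge. Each entry of a sequence of bit means generates $m$ independent bits.

**Lemma 6.1.** *(Hidden Bridge) Assume (1), and consider the following cases.*

- *(a) $m=1$, $J\asymp1/(\gamma^2\log(1/\gamma))$ and $M\le C\gamma/(J\Delta)$.*
- *(b) $1\le m\le b_*$, $J=\lceil b_*/m\rceil$ and $M\le C\gamma/(J\Delta)$.*
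- *(c) $b_*\le m\le4\tau/\gamma^2$, $J=1$ and $M\le C\gamma e^{6\kappa_m}/\Delta$.*

*In each case there are such integers $J,M$ and two random sequences in $[-1,1]$, called open and closed, each consisting of $M$ blocks of length $J$, with these properties.*

1. *The closed sequence avoids $(-\gamma,\gamma)$.*
2. *With probability at least $0.99$, the open sequence together with $\pm\gamma$ leaves no gap longer than $\Delta$ in $[-\gamma,\gamma]$.*
3. *Each sequence has, with probability at least $0.99$, at most $CM$ jumps larger than $\Delta$. In cases (b) and (c), these occur only between blocks.*
4. *If $M\le N$, the laws of the generated bits are within total variation distance $0.01$.*

*Proof of the upper bounds on $K_m$ and $K_m'$.* If $\kappa_m\ge2\tau$, the bound in Theorem 4.1(c) exceeds $N$. Otherwise $m\le4\tau/\gamma^2$, and the lemma applies. We may assume $4MJ\le N$. This is automatic in cases (a) and (b), and if it fails in case (c), then $K'_m\le N\le4M$.

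Build a stream on $\Gamma_i$ by listing the following in order:

- a grid of each shared arc, twice, with parameter spacing at most $\Delta/2$ and including all vertices;
- a sequence at $\omega\equiv0$, open if $i=1$ and closed if $i=2$;
- an independent sequence at $\omega\equiv\pi/2$, closed if $i=1$ and open if $i=2$;
- copies of the target, up to length $N$.

The grids use at most $30/\Delta$ time stamps, so everything fits.

With probability at least $0.97$, this is a $(\Delta,CM)$-stream. For (S1), walk from the source to the first vertex of $\Gamma_i$ along one copy of the grid. Then visit all remaining tasks in path order. In cases (b) and (c), all shifts lie in a deterministic set of size at most $CM$, which can be revealed to the learner.

The observations for $i=1,2$ are within total variation distance $0.02$. No classifier succeeds for both targets, since its two errors sum to one. So for some $i$, the learner fails with probability at least $0.49$. This exceeds $1/4+0.03$, so the tolerance is at most $CM$. The three cases give the stated upper bounds. ∎

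## 7. Conclusion

Within the range (1), we have determined how many sudden shifts can be tolerated when transferring along a rearranged gradual path under MMD. For sufficiently slow drift, the answer changes sharply between one and two examples per time stamp. The constants are not optimized, and Algorithm 1 is not claimed to be efficient. The damping factor uses an inner product, so the corresponding question for the $\mathcal H\Delta\mathcal H$-divergence remains open.

## Supplementary material

### A. Proof of Lemma 5.1

Normalize $\|p\|=1$. For a finite list of vectors, let $V$ denote the sum of their squared distances from their mean.

**Lemma A.1.** *In any Hilbert space, if $\|z_i\|\le3$ for all $i$, then $|\tilde p(z_1,\dots,z_J)|\le2e^{\alpha V(z_1,\dots,z_J)}$.*

*Proof.* Let $f(z)=p(\|z\|)$, let $\bar z$ be the mean, and put $\zeta_i=z_i-\bar z$. Uniqueness of the polar form and Taylor's formula give

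$$\tilde p(z_1,\dots,z_J)=\sum_{j=0}^n\frac{(J-j)!}{J!}\sum_{|S|=j}D^jf(\bar z)[(\zeta_i)_{i\in S}]. \tag{5}$$

For a unit vector $v$, the polynomial $x\mapsto f(\bar z+xv)$ has degree at most $n$ and is bounded by 1 on $[-1,1]$. Bernstein's ellipse inequality bounds it at complex $x$ by $(|x|+\sqrt{1+|x|^2})^n\le e^{n|x|}$. For $j\ge1$, Cauchy's estimate at radius $j/n$ bounds its $j$th derivative at zero by $j!(en/j)^j$. Polarization costs a factor $j^j/j!$. Thus the multilinear norm of $D^jf(\bar z)$ is at most $(en)^j$.

The inner sum in (5) is the image of the degree-$j$ part of $\prod_i(1+X_i)$ under the linear map

$$X_{i_1}\cdots X_{i_j}\mapsto D^jf(\bar z)[\zeta_{i_1},\dots,\zeta_{i_j}].$$

Since $\sum_i\zeta_i=0$, this map vanishes on multiples of $\sum_iX_i$. We may therefore replace the product by $\prod_i(1+X_i)e^{-X_i}$.

Taking absolute values of the coefficients of $(1+x)e^{-x}$ gives

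$$H(x)=1+\sum_{l\ge2}\frac{(l-1)x^l}{l!}=2+(x-1)e^x.$$

For $0\le x\le1$ we have $H(x)\le1+x^2$. For $x\ge1$ we have $H(x)\le e^x(1+x(x-1))$. In both cases $H(x)\le e^{x^2}$.

Hence, for every $\lambda>0$, the inner sum has absolute value at most

$$(en)^j\lambda^{-j}\prod_iH(\lambda\|\zeta_i\|)\le(en/\lambda)^je^{\lambda^2V}.$$

Use $(J-j)!/J!\le(2/J)^j$ and take $\lambda=4en/J$, so that $\lambda^2=\alpha$. The $j$th term of (5) is then at most $2^{-j}e^{\alpha V}$ in absolute value. Sum over $j$. ∎

**Lemma A.2.** *For $v_1,\dots,v_{3J}\in\mathbb B$ and a uniformly random split into triples,*
$$\mathbb E\prod_l\big(1-6\alpha\|v_{b_l}-v_{c_l}\|^2\big)\le e^{-\alpha V(v_1,\dots,v_{3J})}.$$

*Proof.* Every factor lies in $[1/2,1]$. Keep $\alpha$ fixed and induct on the size of the index set $U$, a multiple of three. The empty set is the base case.

Let $I=(a,b,c)$ be the first triple, and put $S=\sum_{u\in I}\|v_u-\bar v_U\|^2\le12$. For $|U|\ge6$,

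$$V(U)-V(U\setminus I)=S+\frac{\|\sum_{u\in I}(v_u-\bar v_U)\|^2}{|U|-3}\le2S.$$

For $|U|=3$, the left side equals $S$.

Put $\sigma^2=V(U)/|U|$. Then $\mathbb ES=3\sigma^2$ and $\mathbb E\|v_b-v_c\|^2\ge2\sigma^2$. Since $2\alpha S\le1$, we have $e^{2\alpha S}-1\le4\alpha S$. By induction, the expectation for $U$ is at most

$$e^{-\alpha V(U)}\,\mathbb E\big[(1-6\alpha\|v_b-v_c\|^2)e^{2\alpha S}\big]\le e^{-\alpha V(U)}(1-12\alpha\sigma^2+12\alpha\sigma^2).\qquad∎$$

We now prove Lemma 5.1. Multi-affinity and property 1 follow directly from (2).

*Property 2.* Put $\delta_u=\|v_u-v_u'\|$. A damping factor in (2) differs from $1-6\alpha\|v_b-v_c\|^2\ge1/2$ by at most $12\alpha(\delta_b+\delta_c)$. Its absolute value is therefore at most

$$(1-6\alpha\|v_b-v_c\|^2)\,e^{24\alpha(\delta_b+\delta_c)}.$$

Passing to a sublist cannot increase $V$. So Lemma A.1 bounds the polar form by $2e^{\alpha V(v_1,\dots,v_{3J})}$, and Lemma A.2 cancels this exponential. Finally, $24\alpha\le A(n/J)^2$.

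*Property 3.* Fix the triples. The polar form is a polynomial of degree at most $n$ in the off-diagonal entries of the Gram matrix $G$ of the vectors $v_{a_l}-P$.

Let $E$ be symmetric, with zero diagonal and entries of absolute value at most $1/J$. Then $G+E+\mathrm{Id}$ is positive semidefinite with diagonal entries at most 5. It is therefore the Gram matrix of vectors of norm at most 3 with $V\le5J$. By Lemma A.1, the polynomial is bounded by $2e^{5\alpha J}$ at $G+E$.

Replacing $P$ by $P'$ changes the off-diagonal entries by at most $\delta=3\|g(P)-g(P')\|$. If $\delta\le1/J$, apply Markov's inequality $\max_{[-1,1]}|Q'|\le n^2\max_{[-1,1]}|Q|$ to the polynomial restricted to the line through the two matrices. If $\delta>1/J$, use the bound at the two endpoints. In both cases the polar form changes by at most $4n^2J\delta e^{5\alpha J}$.

The damping product does not depend on $P$ and is at most $e^{24\alpha J}$ in absolute value. Since $29\alpha J\le6An^2/J$, property 3 follows. ∎

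### B. Guarantees for Algorithm 1

**Proof of Lemma 5.2.** Fix a level and omit the subscript $s$. We have $w\le6J\le Cn^2$ and $6An^2/J\le t$. Property 2 gives $|F|\le2e^t\|p\|$ on $\mathbb B^{6J}$. Since $F$ is multi-affine, it is Lipschitz in each argument with the same constant.

We first compare $w\sum_{\text{windows}}\mathbb EF$ with $\sum_jp(\|\mu_j-P\|)$.

- The discarded time stamps cost at most $w\|p\|$.
- In a window without a shift, all means are within $w\Delta$ of each other. By property 1 and the Lipschitz bound, these windows together cost at most $12Jwe^tN\Delta\|p\|$.
- At most $k$ windows contain a shift, and none does if $w=1$. For $m\ge2$, the two means in each pair coincide, so each such window costs at most $3w\|p\|$.

For $m=1$, suppose that $\nu\le3J$ pairs of a window are split by shifts. Property 2 and convexity give

$$|\mathbb EF|\le2\|p\|e^{t\Delta/2}e^{t\nu/(3J)}\le4\|p\|\Big(1+\frac{\nu e^t}{3J}\Big).$$

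The window costs at most $(5w+8\nu e^t)\|p\|$. These costs sum to at most $k(5w+8e^t)\|p\|$.

For the fluctuations, we use the vector contraction inequality of Maurer (2016). If $|f_i(P)-f_i(P')|\le L\|g_i(P)-g_i(P')\|$ on a countable index set, then, for independent random signs $\varsigma$,

$$\mathbb E\sup_P\sum_i\varsigma_if_i(P)\le\sqrt2L\,\mathbb E\sup_P\sum_{i,l}\varsigma_{il}\,g_{il}(P).$$

By continuity, a countable dense subset of $\mathbb B$ suffices.

There are $W\le N/w$ independent windows. For the maps $g$ in property 3, the last expectation is at most $\sqrt{3JW}+\sqrt W$. Let $Z(P)$ be the centered sum of the window statistics. Apply symmetrization and contraction to $Z$ and $-Z$, and add $\mathbb E|Z(0)|\le2e^t\|p\|\sqrt W$. This gives

$$w\,\mathbb E\sup_P|Z(P)|\le Cn^2J^{3/2}e^t\sqrt{wN}\,\|p\|\le Cn^6e^t\sqrt N\,\|p\|.$$

By (1) and (3), all terms not involving $k$ sum over the levels to at most $Cn_0^6\Delta^{-0.85}$. Since $n_0\le C\tau/\gamma$ and $\gamma^{-7}\le\Delta^{-0.07}$, this is at most $C\tau^6\Delta^{0.08}\,\gamma/\Delta$. That is below $\gamma/(320\Delta)$ when $\gamma_0$ is small. ∎

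**Proof of Lemma 5.3.** By (S1), every $\mu_i$, including $\mu_0$, has at least $\lfloor\gamma/(16\Delta)\rfloor\ge\gamma/(20\Delta)$ of $\mu_1,\dots,\mu_N$ within distance $\gamma/16$. Thus $\mu_i\in\hat S$. Conversely, a point farther than $\gamma/8$ from every $\mu_j$ has $T=0$, so it is not in $\hat S$.

By (S1) and (S3), the gradual ordering stopped at the target is a valid choice in step 2.

Now take any valid choice. Match each $\mathcal D'_i$ to a stream task $\mathcal E_i$ within distance $\gamma/8$, with $\mathcal E_0=\mathcal D_0$ and $\mathcal E_q=\mathcal D_*$. We claim that $\rho(\mathcal D'_i,\mathcal E_i)\le\eta$ for every $i$. This holds for $i=0$.

Since $d(\mathcal E_i,\mathcal E_{i+1})\le3\gamma/4$, condition (S3) gives $\rho(\mathcal E_i,\mathcal E_{i+1})\le\eta$. The claim for $i$ and the triangle inequality then give $\rho(\mathcal D'_{i+1},\mathcal E_{i+1})\le3\eta$. Definition 3.1 improves this to $\eta$, which proves the claim.

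Hence $\rho(\mathcal D'_q,\mathcal D_*)\le\eta$, and the output has excess error at most $3\eta$. ∎

**Proof of the lower bounds on $K_m$ and $K_m'$.** By Markov's inequality and Lemma 5.3, it suffices to make the first term in Lemma 5.2 at most $\gamma/(320\Delta)$. We use (3) and $J_s\le4^sJ_0$.

*(a)* Take $r=20$ and $t=\log(1/\gamma)$. Then $J_0\le C/(\gamma^2\log(1/\gamma))$ and $e^t=1/\gamma$. The term is at most $Ck/(\gamma^2\log(1/\gamma))$.

*(b)* Take $r=20$ and $t=\tau/10$. Then $J_0\le Cb_*$ and $w_s\le C4^sb_*/m$. The term is at most $Ckb_*/m$.

*(c)* Take $t=\tau/10$ and $r=\min\{\lfloor c_1\kappa_m\rfloor,\lceil2\tau\rceil\}$, where $c_1$ is a small constant. If $r<20$, discard examples and use (b) with $m=\lfloor b_*\rfloor$.

Otherwise $n_0\le1201c_1\min\{m,\sqrt{m\tau}\}$, so $J_0\le m/10$ for small enough $c_1$. Then $w_0=1$ and $w_s\le4^s$, and the term is at most $Cke^{-r}$. Thus every $k\le c\gamma e^r/\Delta$ is tolerated. When $r=\lceil2\tau\rceil$, this includes $k=N$.

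Finally, $K_m'\ge K_m$, so only $K_1'$ remains. Cut the stream at the revealed indices, and delete the last time stamp of each segment of odd length. This changes $T$ by at most $k+1$. No adjacent pair is now split by a shift, so $\nu=0$ in the proof of Lemma 5.2, and the term $e^t\mathbf 1_{m=1}$ disappears. The parameters of (b) then tolerate every $k\le c\gamma/(b_*\Delta)$. ∎

### C. Proof of Lemma 6.1

Divide $[-\gamma,\gamma]$ into $2q$ equal cells, where $q=\lceil\gamma\Delta^{-2/3}\rceil$. Their width $\delta$ lies in $[\Delta^{2/3}/2,\Delta^{2/3}]$. Let $\beta$ be uniform on their midpoints.

Identify a number with a constant block. For a signed measure $\sigma$ on blocks, let $\mathcal L(\sigma)$ be the induced signed measure on the $b=Jm$ generated bits. The norm of a measure is the total mass of its absolute value.

**Step 1: matching moments.** For each $n$, there is a signed measure $\sigma$ on $E=\{\gamma\le|\theta|\le1\}$ with $\|\sigma\|\le e^{2n\gamma}$ whose moments of orders $0,\dots,n$ equal those of $\beta$.

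To see this, let $p$ have degree at most $n$ with $|p|\le1$ on $E$. Its even part is a polynomial in $\theta^2$ bounded by 1 for $\theta^2\in[\gamma^2,1]$. Chebyshev's extremal inequality bounds it on $[-\gamma,\gamma]$ by

$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^{n/2}\le e^{2n\gamma}.$$

Since $\beta$ is symmetric, $|\int p\,d\beta|\le e^{2n\gamma}$. The Hahn–Banach and Riesz theorems now give $\sigma$.

If $n\ge b$, then $\mathcal L(\sigma)=\mathcal L(\beta)$. In general,

$$\|\mathcal L(\sigma)-\mathcal L(\beta)\|\le4b\|\sigma\|e^{-n^2/(2b)}. \tag{6}$$

Indeed, for a function $f$ of the bits with $|f|\le1$, the expectation $g(\theta)=\mathbb E_\theta f$ is a polynomial of degree at most $b$. For complex $u$ with imaginary part $v$,

$$|g(\cos u)|\le\big(|\cos\tfrac u2|^2+|\sin\tfrac u2|^2\big)^b=\cosh^bv\le e^{bv^2/2}.$$

Shifting the contour to $|v|=j/b$ bounds the $j$th Chebyshev coefficient of $g$ by $2e^{-j^2/(2b)}$. Only the coefficients with $n<j\le b$ contribute to $\int g\,d(\sigma-\beta)$. Since $\|\sigma\|\ge1$, this proves (6).

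**Step 2: choosing the degree.** In cases (b) and (c), take $n=\min\{b,\lceil2\sqrt{b\tau}\rceil\}$. Then

$$\|\mathcal L(\sigma)-\mathcal L(\beta)\|\le4b\|\sigma\|\Delta^2.$$

In case (b), we have $b\le2b_*$ and $\min\{b_*,\sqrt{b_*\tau}\}=1/\gamma$, so $\|\sigma\|\le C$. In case (c), $\|\sigma\|\le e^{6\kappa_m}$.

In case (a), take $J=b=\lfloor1/(8\gamma^2\log(1/\gamma))\rfloor$ and $n=\lceil1/\gamma\rceil$. Then $\|\sigma\|\le C$. By (6), the residual $R=\mathcal L(\beta)-\mathcal L(\sigma)$ has norm at most $Cb\gamma^4\le C/J$.

Because $m=1$, a block with entries $\pm1$ generates exactly itself. We may therefore regard $R$ as a signed measure on such blocks and replace $\sigma$ by $\sigma+R$. Now $\mathcal L(\sigma)=\mathcal L(\beta)$ exactly. Moreover $\|\sigma\|\le C$, and $|\sigma|$ gives mass at most $C/J$ to nonconstant blocks.

In all cases $b\le\Delta^{-0.03}$.

**Step 3: drawing blocks.** Write $\sigma=\sigma_+-\sigma_-$ and $Z=\|\sigma_+\|=1+\|\sigma_-\|$. Let $M=\lceil8Z\gamma/(J\Delta)\rceil$. Draw $M$ independent blocks from $\sigma_+/Z$ for the closed sequence, and $M$ from $(\beta+\sigma_-)/Z$ for the open sequence.

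Property 1 holds by construction. If $M\le N$, the two bit laws are within total variation distance

$$\frac{M}{2Z}\|\mathcal L(\sigma)-\mathcal L(\beta)\|\le4bM\Delta^2\le4\Delta^{0.47}.$$

The expected number of jumps inside blocks is at most $CM$ in case (a), and it is zero otherwise. Markov's inequality gives the bound in property 3, with failure probability at most $0.005$.

**Step 4: filling the bridge.** In the open sequence, the expected number of blocks at each cell midpoint is at least $4\delta/(J\Delta)\ge\Delta^{-1/4}$. By Chernoff's bound and a union bound, every cell receives at least $\delta/\Delta$ entries, except with probability $o(1)$ as $\gamma_0\to0$.

Replace the entries at each midpoint by the midpoints of equally many equal subintervals of that cell, in increasing order. On the event above, their spacing is at most $\Delta$. This proves property 2 and creates no jump larger than $\Delta$ inside a block, so property 3 still holds.

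Each changed mean stays in $[-\gamma,\gamma]$ and moves by at most $\delta$. Conditionally on the drawn blocks, this costs Kullback–Leibler divergence at most $2\delta^2$ per affected bit. The expected number of affected bits is $MJm/Z\le9\gamma m/\Delta$. By convexity, the total divergence is at most $18\gamma m\Delta^{1/3}=o(1)$. Pinsker's inequality and Step 3 give property 4. ∎
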